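\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Crit}{\mathrm{Crit}}
\let\epsilon\varepsilon

\begin{document}

\begin{center}
{\LARGE Recovery of functions from metric slopes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} A continuous coercive function with finite metric slope is determined by its slope and its critical values. We show that no Borel procedure recovers it from these data, even for Lipschitz functions on the plane with a single critical point and slope uniformly close to $1$ elsewhere. A sup--inf formula does recover it, and from dimension three on neither the supremum nor the infimum can be removed. In particular, there is no optimal control representation with a Borel cost.

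\vspace{0.55cm}

\noindent\textbf{Key words} Metric slope, determination of a function, primitive problem, eikonal equation, analytic set.

\vspace{0.55cm}

\noindent\textbf{AMS Subject Classification} \ \textit{Primary} 49J52 ; \textit{Secondary} 03E15, 26A39, 30L15, 35F21

\section{Introduction}

The \emph{metric slope} \cite{DMT,AGS} of a real function $f$ on a metric space $(M,d)$ is its maximal instantaneous rate of descent,
\[
|\nabla f|(x)=\limsup_{y\to x}\frac{(f(x)-f(y))^{+}}{d(x,y)},
\]
with value $0$ at isolated points. We write $\Crit(f)$ for the set where it vanishes. Although the slope records no direction, it determines large classes of functions. This was first found for convex functions bounded from below \cite{BCD,PSV,TZ}. Daniilidis and Salas then removed both convexity and the linear structure. Given a topology $\tau$ on $M$, call $f$ \emph{$\tau$-coercive} if $[f\le\alpha]$ is $\tau$-compact for every $\alpha<\sup f$.

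\begin{theorem}[slope determination {\cite[Theorem 2.4]{DS}}]\label{thm:DS}
Let $f,g:M\to\R$ be $\tau$-continuous and $\tau$-coercive. If $|\nabla f|=|\nabla g|<+\infty$ on $M$ and $f=g$ on $\Crit(f)$, then $f=g$.
\end{theorem}

The theorem has been extended to abstract descent moduli \cite{DMS} and to complete metric spaces \cite{DLS}. These are uniqueness results, and they do not say how to find $f$. An answer is known in two situations.

\begin{itemize}
\item Suppose that $M$ is compact, $\Crit(f)$ is closed, and the slope is continuous and bounded away from zero on its complement. Then $f$ is the value function of an optimal control problem over Lipschitz curves $\gamma:[0,1]\to M$:
\begin{equation}\label{eq:control}
f(x)=\inf\Big\{f(\gamma(1))+\int_\gamma|\nabla f|\ :\ \gamma(0)=x,\ \gamma(1)\in\Crit(f)\Big\}.
\end{equation}
See \cite[Lemma 3.1]{STV}, which uses the descent curves of \cite{DIL}, and \cite{LSZ} for length spaces. The formula can fail in a noncompact space that lacks curves \cite[Example 3.7]{STV}.

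\item A lower semicontinuous function bounded from below on a complete metric space is recovered from its \emph{global} slope through an infimum over discrete paths \cite[Theorem 6.10]{LT}. This covers the convex case.
\end{itemize}

In both situations the datum is lower semicontinuous, which the metric slope of a Lipschitz function need not be. The theory of Monge solutions \cite{NS,BD} admits discontinuous data, but it measures descent in the optical length, and so it treats a different equation. The purpose of this work is to answer the general question:
\[
\text{is there a procedure that computes $f$ from $|\nabla f|$ and $f|_{\Crit(f)}$\,?}
\]
This is the analogue for slopes of the classical primitive problem. Bounded derivatives are inverted by the Lebesgue integral, and arbitrary ones by Denjoy's transfinite totalization. Dougherty and Kechris \cite{DK} showed that the transfinite process is unavoidable, but also that the primitive is always hyperarithmetic in a code of the derivative. Theorem~\ref{thm:DS} was proved by transfinite induction, so one might expect the same picture for slopes.\smallskip

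We show that the picture is different, already for bounded slopes on the plane. We construct a compact family of slopes, smooth outside a closed null set and as close to $1$ as we wish away from the only critical point, on which the value of the function at a fixed point is \emph{not a Borel function of the slope} (Theorem~\ref{thm:main}). Hence no approximation scheme computes it, however many successive limits are allowed. Formula \eqref{eq:control} fails for a slope that is discontinuous on just one ray, and a slope with a computable code can have a primitive that is not hyperarithmetic. What survives in full generality is a sup--inf formula (Proposition~\ref{prop:formula}), which follows quickly from the method of \cite{DS}. A second construction completes the proof that both of its operations are needed (Theorem~\ref{thm:dual} and Corollary~\ref{cor:formulas}).\smallskip

The idea of the first construction is to perturb the constant slope $1$ inside thin sectors. No curve is made appreciably cheaper by entering a sector, although the solution has a groove there. If infinitely many sectors accumulate on a ray, each at a distance comparable to its width, then the points of the ray see grooves at arbitrarily small scales. Their slope then equals $1$ while the function grows along the ray at a smaller rate. The sectors are indexed by the nodes of a tree and these rays by its branches. They are arranged in the Kleene--Brouwer order, so that the leftmost branch overrides all the others. This is what makes the equation solvable at \emph{every} point, for \emph{every} tree. Coding trees by functions is a standard device (see \cite{K,W}), and the grooves come from a corrugation in the style of convex integration \cite{G}.\smallskip

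We now fix the notation. Let $\mathcal F_n$ be the class of Lipschitz functions $f:\R^n\to\R$ with compact sublevel sets, $\Crit(f)=\{0\}$ and $f(0)=0$. By Theorem~\ref{thm:DS}, each member of $\mathcal F_n$ is determined by its slope alone.

Let $\N=\{1,2,\dots\}$ and let $\mathcal S$ be the set of finite sequences in $\N$. We write $\sigma m$ for $\sigma$ followed by $m$, $|\sigma|$ for the length of $\sigma$, and $\sigma\preceq c$ if $\sigma$ is an initial segment of $c$. The initial segment of $c$ of length $l$ is $c|l$. A \emph{tree} is a subset of $\mathcal S$ closed under initial segments. A \emph{branch} of $T$ is an element of $\N^\N$ whose finite initial segments all lie in $T$, and $T$ is \emph{well-founded} if it has no branch. The trees form a compact subset $\mathcal T$ of $\{0,1\}^{\mathcal S}$. Recall that Borel sets and their projections are analytic, and that \cite[Theorem 27.1]{K}
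\begin{equation}\label{eq:WF}
\text{the set of well-founded trees is not analytic in }\mathcal T.
\end{equation}

\begin{definition}[Borel cost]
A family $(s_p)_{p\in P}$ of slopes of members of $\mathcal F_n$, indexed by a Polish space, is a \emph{Borel family} if $(p,x)\mapsto s_p(x)$ is Borel. A \emph{Borel cost} on a Polish space $Y$ assigns a number $\Phi(s,\gamma)\in[-\infty,+\infty]$ to each such slope $s$ and each $\gamma\in Y$, in such a way that $(p,\gamma)\mapsto\Phi(s_p,\gamma)$ is Borel for every Borel family.
\end{definition}

\noindent The value of $s$ at a point, its integral along a curve and its integral against a finite measure are Borel costs. So is everything obtained from Borel costs by algebraic operations and countable sums, suprema, infima and limits.

\section{Main results}

We first give a recovery formula that is valid whenever Theorem~\ref{thm:DS} applies. The rest of the section shows that its structure cannot be simplified. The formula combines the transfinite paths of \cite{DS} with the gauges of Kurzweil and Henstock; compare \cite{HT} for Dini derivatives.

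A \emph{gauge} is any function $\delta:M\to(0,+\infty)$. A \emph{$\delta$-fine path from $x$} is a family $(x_\alpha)_{\alpha\le\lambda}$, with $\lambda$ a countable ordinal, such that:
\begin{itemize}
\item $x_0=x$ and $x_\lambda\in\Crit(f)$;
\item $x_\alpha\notin\Crit(f)$ and $d(x_\alpha,x_{\alpha+1})<\delta(x_\alpha)$ for all $\alpha<\lambda$;
\item $x_\alpha$ is a $\tau$-cluster point of $(x_\beta)_{\beta<\alpha}$ for every limit ordinal $\alpha\le\lambda$.
\end{itemize}

\begin{proposition}[sup--inf formula]\label{prop:formula}
Let $f:M\to\R$ be $\tau$-continuous and $\tau$-coercive, with finite slope. Then
\[
f(x)=\sup_{\delta}\ \inf\Big\{f(x_\lambda)+\sum_{\alpha<\lambda}|\nabla f|(x_\alpha)\,d(x_\alpha,x_{\alpha+1})\Big\},
\]
where $\delta$ ranges over all gauges and the infimum is over all $\delta$-fine paths from $x$.
\end{proposition}

\noindent\textbf{Proof.} Fix $\epsilon\in(0,1)$ and denote the sum by $\Sigma$. Choose $\delta$ so that $f(y)-f(z)\le(1+\epsilon)|\nabla f|(y)\,d(y,z)$ whenever $y\notin\Crit(f)$ and $d(y,z)<\delta(y)$. Along a $\delta$-fine path, transfinite induction and $\tau$-continuity give $f(x)-f(x_\lambda)\le(1+\epsilon)\Sigma$. Hence
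\[
f(x_\lambda)+\Sigma\ge\frac{f(x)+\epsilon\min f}{1+\epsilon}.
\]
Conversely, let $\delta$ be any gauge. As long as $x_\alpha$ is not critical, choose $x_{\alpha+1}$ at distance less than $\delta(x_\alpha)$ with
\[
f(x_\alpha)-f(x_{\alpha+1})\ge(1-\epsilon)|\nabla f|(x_\alpha)\,d(x_\alpha,x_{\alpha+1})>0.
\]
At limit ordinals take a cluster point in the $\tau$-compact set $[f\le f(x_1)]$. The values $f(x_\alpha)$ decrease strictly, so a critical point is reached at a countable ordinal $\lambda$. Then $(1-\epsilon)\Sigma\le f(x)-f(x_\lambda)$, whence $f(x_\lambda)+\Sigma\le(f(x)-\epsilon\min f)/(1-\epsilon)$. Let $\epsilon\searrow0$.\hfill$\Box$

\bigskip

We turn to the planar construction. The next lemma provides the profile of one sector.

\begin{lemma}[key lemma]\label{lem:key}
There exist $R>1$, $C>0$, a function $h\in\mathcal C_c^\infty((1,R))$ and a compact interval $J\subset(1,R)$ such that $h'\ge0$ outside $J$ and
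\begin{equation}\label{eq:touch}
h(z)\ge-2z\ \text{ on }(1,R),\quad\text{with equality at some point }z_0,
\end{equation}
with the following property. For each $\delta\in(0,1]$ there are smooth functions $\psi=\psi^\delta$ and $\chi=\chi^\delta$ of $(t,z)\in\R^2$, bounded by $C$ together with their first derivatives, such that:
\begin{enumerate}
\item[(i)] $|\psi-h(z)|\le C\delta$ everywhere, and $\psi=\chi=h(z)$ for $z\notin J$;
\item[(ii)] $(2\psi_t+2\psi_z+\psi_z^2)-(2\chi_t+\chi_z^2)\ge1-C\delta$ for $z\in J$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Take $\zeta\in\mathcal C_c^\infty((1,21))$ with $0\le\zeta\le1$ and $\zeta=1$ on $J=[2,20]$. Take $\lambda\in\mathcal C_c^\infty((3,4))$ with $\lambda\ge0$ and $\int\lambda=\int\zeta$. Put $h(z)=\int_1^z(\zeta-\lambda)$. Since $h(4)\le-15$, the number $-\frac12\min_{z\ge1}(h(z)+2z)$ is positive. Translate $\zeta,\lambda,h$ and $J$ to the right by this number, and take $R$ beyond the support of $\zeta$. Then \eqref{eq:touch} holds, $h'=1-\lambda$ on $J$, and $h'=\zeta\ge0$ outside $J$.

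Let $B$ be smooth, supported in the interior of $J$ and equal to $2$ on the support of $\lambda$. Let $\omega\ge0$ be smooth and $2\pi$-periodic, with mean value $1$, and vanishing wherever $\cos<1/2$. Let $\Omega$ be a primitive of $\omega-1$; it is periodic. With $\xi=(z-t)/\delta$, define
\[
\chi=h(z)-\delta\lambda(z)\Omega(\xi),\qquad\psi=\chi-\delta B(z)\sin\xi.
\]
The bounds and (i) are clear. Put $q=B(z)\cos\xi$. For $z\in J$ we have
\[
\psi_t=\chi_t+q,\qquad\psi_z=\chi_z-q+O(\delta),\qquad\chi_z=1-\lambda(z)\omega(\xi)+O(\delta).
\]
The left-hand side of (ii) is therefore
\[
2\chi_z(1-q)+q^2+O(\delta)=1+(1-q)^2+2\lambda(z)\omega(\xi)(q-1)+O(\delta).
\]
Since $q\ge1$ wherever $\lambda(z)\omega(\xi)\ne0$, (ii) follows.\hfill$\Box$

\bigskip

\noindent\textit{The sectors.} We work in the half-plane $H=\{x\in\R^2:x_1\ge0\}$, with polar coordinates $r\ge0$, $\theta\in[-\frac\pi2,\frac\pi2]$ and polar frame $(e_r,e_\theta)$. We write $e_2=(0,1)$. Fix $\epsilon\in(0,1)$, and let $\eta>0$ be small in terms of $\epsilon$, $R$ and $C$. Choose positive numbers $\delta_\sigma$, $\sigma\in\mathcal S$, with $\sum_\sigma\delta_\sigma\le\eta^4$. Starting from $\theta_\emptyset=\frac\pi2-\eta$ and $w_\emptyset=\delta_\emptyset$, define
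\[
d_{\sigma m}=2^{-m}\delta_\sigma w_\sigma,\qquad\theta_{\sigma m}=\theta_\sigma-d_{\sigma m},\qquad w_{\sigma m}=\delta_{\sigma m}d_{\sigma m}.
\]
For $c\in\N^\N$ put $\theta_c=\lim_l\theta_{c|l}$. The \emph{sector of $\sigma$} is the set of nonzero points with angle in
\[
L_\sigma=(\theta_\sigma+w_\sigma,\ \theta_\sigma+Rw_\sigma).
\]

For $\sigma\ne\emptyset$ let $U_\sigma=(\theta_\sigma-d_\sigma/4,\theta_\sigma+d_\sigma/4)$. As $\eta$ is small, $Rw_\sigma\le d_\sigma/8$. The intervals $U_{\sigma1},U_{\sigma2},\dots$ are pairwise disjoint, lie in $(\theta_\sigma-\delta_\sigma w_\sigma,\theta_\sigma)$ and increase to $\theta_\sigma$. It follows that the $L_\sigma$ are pairwise disjoint and that $c\mapsto\theta_c$ is increasing on $\N^\N$ for the lexicographic order. Moreover, for every finite or infinite sequence $c$,
\begin{align}
0\le\theta_\sigma-\theta_c&\le\delta_\sigma w_\sigma&&\text{if }\sigma\preceq c,\label{eq:near}\\
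w_\sigma&\le8\delta_\sigma\operatorname{dist}(\theta_c,L_\sigma)&&\text{if }\sigma\not\preceq c,\label{eq:remote}
\end{align}
the latter because $\theta_c\notin U_\sigma$ in that case.

The set $\Theta=\{\theta_c:c\in\mathcal S\cup\N^\N\}$ is compact, since the intervals $U_{\sigma m}$ accumulate only at $\theta_\sigma$. It is null by \eqref{eq:near}. Let $K\subset H$ be the closed cone with angles in $\Theta$. The sectors do not meet $K$ and are locally finite in $H\setminus K$. All these angles lie in $[\frac\pi2-2\eta,\frac\pi2-\frac\eta2]$.

Put $\beta_\sigma=\cos\theta_\sigma\in[\eta/2,2\eta]$ and define
\[
\psi_\sigma(x)=\beta_\sigma w_\sigma\,\frac{r+x_2}{1+\sin\theta_\sigma}\ \psi^{\delta_\sigma}\Big(\frac{\beta_\sigma\log r}{w_\sigma},\frac{\theta-\theta_\sigma}{w_\sigma}\Big),\qquad\psi_\sigma(0)=0.
\]
Define $\chi_\sigma$ from $\chi^{\delta_\sigma}$ in the same way. Both functions vanish outside the sector of $\sigma$. Now fix a tree $T$ and set
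\[
g(x)=x_2+\sum_{\sigma\in T}\psi_\sigma(x),\qquad u(x)=|x|+\sum_{\sigma\in T}\chi_\sigma(x).
\]
The slope that we prescribe is given by $s(0)=0$ and
\[
s=1+\sum_{\sigma\in T}\varphi_\sigma\ \text{ on }H\setminus\{0\},\qquad\text{where }\varphi_\sigma=|e_2+\nabla\psi_\sigma|-1.
\]
Outside $K$, the function $g$ is smooth and $|\nabla g|=s$. Finally, let $D(x,y)$ be the infimum of $\int_\gamma s$ over all Lipschitz curves in $H$ from $x$ to $y$.

\begin{lemma}[two calibrations]\label{lem:calib}
If $\eta$ is small enough, then $|\varphi_\sigma|\le\epsilon$ for all $\sigma$, and $|\nabla u|\le s$ in the sectors of $T$. The functions $g$ and $u$ are $1$-Lipschitz with respect to $D$.
\end{lemma}

\noindent\textbf{Proof.} In the sector of $\sigma$, write $\beta=\beta_\sigma$. Since $w_\sigma\le\eta^4$, we have
\[
\nabla\psi_\sigma=\beta^2\psi_t\,e_r+\beta\psi_z\,e_\theta+O(\eta^4),\qquad e_2=\sqrt{1-\beta^2}\,e_r+\beta\,e_\theta+O(\eta^4),
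\]
and likewise for $\chi_\sigma$, with constants depending only on $R$ and $C$. Hence
\begin{align*}
|e_2+\nabla\psi_\sigma|^2&=1+\beta^2(2\psi_t+2\psi_z+\psi_z^2)+O(\eta^4),\\
|e_r+\nabla\chi_\sigma|^2&=1+\beta^2(2\chi_t+\chi_z^2)+O(\eta^4).
\end{align*}
Thus $\varphi_\sigma=O(\eta^2)$. Where $z=(\theta-\theta_\sigma)/w_\sigma$ lies in $J$, Lemma~\ref{lem:key}(ii) gives $|\nabla u|<s$ for small $\eta$. Where $z\notin J$, both $\psi_\sigma$ and $\chi_\sigma$ equal the same positive multiple of $(r+x_2)h(z)$, and
\[
s^2-|\nabla u|^2=2\langle\nabla\psi_\sigma,e_2-e_r\rangle.
\]
This is nonnegative, because $\nabla(r+x_2)=e_r+e_2$ is orthogonal to $e_2-e_r$, while $h'\ge0$ and $\langle\nabla\theta,e_2-e_r\rangle=\cos\theta/r>0$.

The summands of $g$ and $u$ have uniformly bounded gradients and live in disjoint sectors, so $g$ and $u$ are Lipschitz. Let $\gamma$ be a Lipschitz curve. At almost every time spent in the sectors of $T$, the derivatives of $g\circ\gamma$ and $u\circ\gamma$ are bounded in absolute value by $s(\gamma)|\gamma'|$. On the remaining set of times these functions coincide with $\gamma_2$ and $|\gamma|$, and so do their derivatives almost everywhere. The same bound follows there; note that $\gamma'=0$ almost everywhere on $[\gamma=0]$. Integration completes the proof.\hfill$\Box$

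\bigskip

In particular, $(1-\epsilon)|x-y|\le D(x,y)\le(1+\epsilon)|x-y|$. Call a point $x\ne0$ \emph{singular} if its angle is $\theta_b$ for some branch $b$ of $T$, and \emph{regular} otherwise.

\begin{lemma}[local structure]\label{lem:local}
Let $x\in H\setminus\{0\}$.
\begin{enumerate}
\item[(i)] If $x$ is regular, then $D(x,y)/|x-y|\to s(x)$ as $y\to x$.
\item[(ii)] If $x\in K$ and $y=x-\rho e_2$, then $g(x)-g(y)=\rho+o(\rho)$ and $D(x,y)\le\rho+o(\rho)$ as $\rho\searrow0$.
\item[(iii)] If $x$ is singular, then $|\nabla g|(x)=1$, and this upper limit is attained along points $y$ with $\theta(y)>\theta(x)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} If $x\notin K$, then $s$ is continuous at $x$ and (i) is immediate. So let $x\in K$ have angle $\theta_c$; then $s(x)=1$. Call the sector of $\sigma\in T$ \emph{near} if $\sigma\preceq c$ and \emph{remote} otherwise.

Each $L_\sigma$ is at positive distance from $\theta_c$, and $\sum\delta_\sigma<+\infty$. By \eqref{eq:remote}, the remote intervals that meet $[\theta_c-\rho,\theta_c+\rho]$ therefore have total length $o(\rho)$. Since $\psi_\sigma(y)$ and $\chi_\sigma(y)$ are $O(w_\sigma|y|)$, we also obtain
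\begin{equation}\label{eq:flat}
g(y)=y_2+o(|x-y|),\qquad u(y)=|y|+o(|x-y|)
\end{equation}
as $y\to x$ outside the near sectors. The near intervals lie above $\theta_c$. If $x$ is regular, there are finitely many of them, so they miss a neighbourhood of $\theta_c$.

Suppose that $x$ is regular or that $\theta(y)\le\theta_c$. The segment $[x,y]$ either lies in $K$ or is traversed with angular speed constant up to a factor $1+o(1)$. In both cases only a proportion $o(1)$ of it lies in the sectors of $T$. Hence $D(x,y)\le(1+o(1))|x-y|$. Together with \eqref{eq:flat}, this proves (ii) and the upper bound in (i).

For the lower bound in (i), let $m$ be the primitive of the indicator function of $\R\setminus\bigcup_{\sigma\in T}L_\sigma$ that vanishes at $\theta_c$. Then $m(\theta)=(1+o(1))(\theta-\theta_c)$. A Lipschitz curve $\gamma$ with polar coordinates $r>0$ and $\theta$ satisfies, almost everywhere,
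\[
s(\gamma)^2|\gamma'|^2\ \ge\ \big((u\circ\gamma)'\big)^2+r^2\big((m\circ\theta)'\big)^2.
\]
Indeed, in the sectors of $T$ the function $m$ is locally constant and $|\nabla u|\le s$. Elsewhere $s=1$, $u=r$, and $m$ is $1$-Lipschitz. Almost optimal curves for $D(x,y)$ stay within $O(|x-y|)$ of $x$. Minkowski's inequality and \eqref{eq:flat} now give
\[
D(x,y)^2\ge(u(y)-u(x))^2+(1-o(1))\,|x|^2\,m(\theta(y))^2=(1-o(1))|x-y|^2.
\]

It remains to prove (iii). Outside the near sectors, \eqref{eq:flat} gives $g(x)-g(y)\le(1+o(1))|x-y|$. Let $y\to x$ within the near sectors, say with $\theta(y)=\theta_\sigma+w_\sigma z$, where $\sigma\preceq c$ and $1<z<R$. Then $|\sigma|\to\infty$. Write $y-x=\xi_1e_r+\xi_2e_\theta$ in the frame at $x$. By \eqref{eq:near} and Lemma~\ref{lem:key}(i),
\[
\xi_2=(1+o(1))\,|x|\,w_\sigma z>0,\qquad\psi_\sigma(y)=|x|\,w_\sigma\cos\theta_c\,\big(h(z)+o(1)\big).
\]
Using \eqref{eq:touch}, we find
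\begin{align*}
g(x)-g(y)&=-\xi_1\sin\theta_c-\xi_2\cos\theta_c\Big(1+\frac{h(z)}z\Big)+o(|x-y|)\\
&\le-\xi_1\sin\theta_c+\xi_2\cos\theta_c+o(|x-y|)\ \le\ |x-y|+o(|x-y|).
\end{align*}
Both inequalities are equalities when $z=z_0$ and $(\xi_1,\xi_2)$ is a positive multiple of $(-\sin\theta_c,\cos\theta_c)$. There is such a point $y$ for every sufficiently long $\sigma\preceq c$, and these points converge to $x$.\hfill$\Box$

\bigskip

We can now solve the equation $|\nabla f|=s$. If $T$ is well-founded, put $\Lambda=\{0\}$. Otherwise $T$ has a lexicographically least branch $b^*$. We then put $\theta^*=\theta_{b^*}$ and let $\Lambda$ be the closed ray of angle $\theta^*$. In that case all singular points lie in the closed cone $S=\{\theta^*\le\theta\le\frac\pi2\}$.

\begin{proposition}[exact solution]\label{prop:exact}
The function
\[
f(x)=\min_{y\in\Lambda}\ \big\{y_2+D(x,y)\big\}
\]
is Lipschitz on $H$, has compact sublevel sets and vanishes at $0$. It satisfies $|\nabla f|=s$ at every point. If $T$ has a branch, then $f=g$ on $S$.
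\end{proposition}

\noindent\textbf{Proof.} The function $f$ is $1$-Lipschitz for $D$, vanishes at $0$ and is bounded below by a positive multiple of $|x|$. In particular $|\nabla f|(0)=0$. Since $g(y)=y_2$ on $\Lambda$, Lemma~\ref{lem:calib} gives $f\ge g$ on $H$, with equality on $\Lambda$.

Suppose that $T$ has a branch. We prove that $f\le g$ on $S$ by a maximum principle, as in \cite[Lemma 2.3]{DLS}. Fix $k>1$ and $\alpha>0$. As $g(x)\ge|x|/2$ on $S$, the function $f-kg$ attains its maximum over $S\cap[g\le\alpha]$ at some point $x$. Assume $x\notin\Lambda$. Put $y=x-\rho\nabla g(x)$ if $x\notin K$, and $y=x-\rho e_2$ if $x\in K$. For small $\rho>0$ we have $y\in S$; note that $\nabla g=e_2$ on the ray $\theta=\frac\pi2$. By Lemma~\ref{lem:local}(i) or (ii), for small $\rho$,
\[
k\,(g(x)-g(y))>D(x,y)\ge f(x)-f(y).
\]
Thus $g(y)<\alpha$ and $(f-kg)(y)>(f-kg)(x)$, a contradiction. So $x\in\Lambda$, and the maximum is $(1-k)g(x)\le0$. Letting $k\searrow1$ and $\alpha\to+\infty$ gives $f=g$ on $S$.

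Let $x$ be singular. Since $f\ge g$ and $f(x)=g(x)$, we have $|\nabla f|(x)\le|\nabla g|(x)=1$. The points provided by Lemma~\ref{lem:local}(iii) lie in $S$, where $f=g$. Hence $|\nabla f|(x)=1=s(x)$.

Let $x$ be regular, so that $x\notin\Lambda$. For $0<\rho<\operatorname{dist}(x,\Lambda)$, take a curve from $x$ to $\Lambda$ that realizes $f(x)$ up to $\rho^2$. It contains a point $y$ with $|x-y|=\rho$, and $f(x)-f(y)\ge D(x,y)-\rho^2$. On the other hand, $f(x)-f(y)\le D(x,y)$ for all $y$. Lemma~\ref{lem:local}(i) gives $|\nabla f|(x)=s(x)$.\hfill$\Box$

\bigskip

The main result of this work follows.

\begin{theorem}[Non-recovery Theorem]\label{thm:main}
Let $n\ge2$ and $\epsilon\in(0,1)$. There exist a unit vector $\bar x\in\R^n$, a number $\kappa\in(0,1)$, a closed null cone $K$ and functions $\varphi_\sigma\in\mathcal C^\infty(\R^n\setminus\{0\})$, $\sigma\in\mathcal S$, such that:
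\begin{enumerate}
\item[(i)] $|\varphi_\sigma|\le\epsilon$, and the sets $[\varphi_\sigma\ne0]$ are pairwise disjoint, miss $K$ and are locally finite outside $K$;
\item[(ii)] for every tree $T$ there is a unique $f_T\in\mathcal F_n$ with
\[
|\nabla f_T|(x)=1+\sum_{\sigma\in T}\varphi_\sigma(x)\quad\text{for all }x\ne0;
\]
\item[(iii)] $f_T(\bar x)=1$ if $T$ is well-founded, and $f_T(\bar x)=\kappa$ otherwise.
\end{enumerate}
In particular, $(|\nabla f_T|)_{T\in\mathcal T}$ is a Borel family and $T\mapsto|\nabla f_T|(x)$ is continuous for every $x$, but $T\mapsto f_T(\bar x)$ is not Borel.
\end{theorem}

\noindent\textbf{Proof.} In $H$, let $\bar x$ be the unit vector of angle $\theta_\emptyset$ and put $\kappa=\sin\theta_\emptyset$. The segment $[0,\bar x]$ lies in $K$, and $u(\bar x)-u(0)=1$. By Lemma~\ref{lem:calib},
\begin{equation}\label{eq:D1}
D(\bar x,0)=1\quad\text{for every tree }T.
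\end{equation}
Let $f$ be given by Proposition~\ref{prop:exact}. If $T$ is well-founded, then $f(\bar x)=D(\bar x,0)=1$. Otherwise $\bar x\in S$ and $f(\bar x)=g(\bar x)=\kappa$.

The map $\Pi(x',x_n)=(|x'|,x_n)$ from $\R^{n-1}\times\R$ onto $H$ is $1$-Lipschitz, and it is an isometry on each half-plane bounded by the $x_n$-axis. Hence $|\nabla(f\circ\Pi)|=|\nabla f|\circ\Pi$. Put $f_T=f\circ\Pi$, pull back $K$ and the $\varphi_\sigma$ (which vanish near the axis), and replace $\bar x$ by one of its preimages. Uniqueness follows from Theorem~\ref{thm:DS}, and the last assertion from (i) and \eqref{eq:WF}.\hfill$\Box$

\bigskip

In this family the set $\{T:f_T(\bar x)<1\}$ is analytic. One could therefore still hope to repair \eqref{eq:control} by minimizing over a larger class of generalized curves. The second construction rules this out. It uses the fact that Lipschitz functions of the parameter have zero slope along a snowflake curve; see \cite[Section 1.1]{STV}.\medskip

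\noindent\textit{A compact subset of $\R^3$.} The von Koch curve $\Gamma:[0,1]\to\R^2$ is continuous, and $|\Gamma(t)-\Gamma(t')|$ is bounded below by a positive multiple of $|t-t'|^{\log3/\log4}$. Put $E(\rho)=\rho\,(3+|\log\rho|)$ and $E(0)=0$. After a translation and a dilation, $\Gamma(0)=0$ and
\begin{equation}\label{eq:koch}
E(|t-t'|)\le\tfrac1{100}|\Gamma(t)-\Gamma(t')|,\qquad E(|t-t'|)=o(|\Gamma(t)-\Gamma(t')|)\ \text{ as }|t-t'|\to0.
\end{equation}

Let $\epsilon_i=10^{-i-1}$. We define partitions $\mathcal P_i$ of $(0,1]$ into intervals, starting with $\mathcal P_0=\{(0,1]\}$. To obtain $\mathcal P_{i+1}$, cut each $(p,q]\in\mathcal P_i$ along a sequence decreasing from $q$ to $p$. Do this so finely that each new interval $(p',q']$ satisfies
\[
\max\big\{q'-p',\ \operatorname{diam}\Gamma([p',q'])\big\}\le\epsilon_i\,(p'-p).
\]
For $t\in(p,q]\in\mathcal P_i$ put $\ell_i(t)=t-p$. These functions are positive and left-continuous, and
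\begin{equation}\label{eq:ell}
\ell_i\le10^{-i},\qquad\sum_{i>k}\ell_i\le2\epsilon_k\ell_k.
\end{equation}

A \emph{leaf} is a sequence $\sigma0$ with $\sigma\in\mathcal S$. An \emph{address} is a leaf or an element of $\mathcal S\cup\N^\N$. List the nonempty finite addresses as $\mu_1,\mu_2,\dots$, so that each comes after its proper initial segments and $\sigma0$ comes before every $\sigma m$, $m\in\N$. For an address $c$ let $I(c)=\{i:\mu_i\preceq c\}$.

If $c$ is not a leaf, put $\Gamma_c=\Gamma$. If $c=\mu_i$ is a leaf, let $\Gamma_c$ be the affine interpolation of $\Gamma$ on the intervals of $\mathcal P_{i+1}$, so that $|\Gamma_c-\Gamma|\le\epsilon_i\ell_i$. Define
\[
X(t,c)=\Big(\Gamma_c(t),\sum_{i\in I(c)}\ell_i(t)\Big)\in\R^3,\qquad N=\{0\}\cup\{X(t,c):0<t\le1,\ c\text{ an address}\}.
\]

The set $N$ is compact. Indeed, given points $X(t_l,c_l)$, we may assume that $t_l\to t$ monotonically and that $I(c_l)\to I(c)$ in $\{0,1\}^\N$ for some address $c$. If $t=0$, the points tend to $0$. If $t_l\le t$, they tend to $X(t,c)$. If $t_l>t>0$, let $j\le\infty$ be the first index for which $t$ is a right endpoint in $\mathcal P_j$. Then $\ell_i(t_l)$ tends to $\ell_i(t)$ for $i<j$ and to $0$ for $i\ge j$. So the points tend to $X(t,\tilde c)$, where $I(\tilde c)=I(c)\cap[1,j)$.

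Now fix a tree $T$. For $\sigma\in\mathcal S$, put $v_\sigma=1$ if $T$ has a branch $b$ with $b(l)\le\sigma(l)$ for all $l\le|\sigma|$, and $v_\sigma=0$ otherwise. This way of bounding branches is borrowed from the usual proof of the capacitability theorem. Clearly $v_{\sigma m}\le v_\sigma$, with equality for all large $m$. For $c\in\N^\N$ let $v_c=\lim_lv_{c|l}$. By K\"onig's lemma, $v_c=1$ if and only if, for every $l$, the tree $T$ contains a sequence of length $l$ bounded termwise by $c|l$. Hence
\begin{equation}\label{eq:vBorel}
(T,c)\mapsto v_c\ \text{ is Borel on }\mathcal T\times\N^\N.
\end{equation}
Put $a_\sigma=2+v_\sigma+2^{-|\sigma|}$ and $a_{\sigma0}=1$. For $\mu_i=\sigma m$ with $m\ge0$, put $b_i=a_{\sigma m}-a_\sigma$, so that $|b_i|\le a_\sigma-1\le3$. Define
\[
F(X(t,c))=a_\emptyset\,t+\sum_{i\in I(c)}b_i\,\ell_i(t),\qquad F(0)=0.
\]
By \eqref{eq:ell}, $F(X(t,c))\ge t$.

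\begin{proposition}[slope on $N$]\label{prop:N}
The map $X$ is injective and $F$ is $8$-Lipschitz. At $x=X(t,c)$, the slope of $F$ in the metric space $N$ equals $2^{-|c|-1}$ if $c\in\mathcal S$, and $1+v_c$ if $c\in\N^\N$. If $c$ is a leaf, the slope is positive and does not depend on $T$.
\end{proposition}

\noindent\textbf{Proof.} \textit{Step 1: comparison of two points.} Let $y=X(t,c)$ and $y'=X(t',c')$ with $t'\le t$. Let $j\le\infty$ be the first index such that $\mathcal P_j$ separates $t$ from $t'$. Then $\ell_i(t)-\ell_i(t')=t-t'$ for $i<j$. If $t'<t$, then also $\ell_j(t)\le t-t'\le10^{1-j}$. Consequently
\begin{equation}\label{eq:shift}
\sum_{0\le i<j}|\ell_i(t)-\ell_i(t')|+\sum_{i\ge j}\ell_i(t)\le E(t-t').
\end{equation}
Call the pair \emph{aligned} if $c=c'=\mu_i$ is a leaf with $i<j$. For an aligned pair, the coefficients telescope and $F(y)-F(y')=t-t'$, while the third coordinates differ by at least $t-t'$.

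Suppose that the pair is not aligned. We compare the index sets $I(c)\cap[1,j)$ and $I(c')$. Let $k$ be the least index that belongs to exactly one of them, and put
\[
\ell=\ell_k(t'),\qquad\Delta=|\Gamma(t)-\Gamma(t')|,\qquad\rho=2\epsilon_k\ell+E(t-t').
\]
If the two sets coincide, we take $k=\infty$ and read all terms containing $\ell$ as $0$. By \eqref{eq:ell} and \eqref{eq:shift}, the third coordinates of $y$ and $y'$ differ by at least $\ell-\rho$, and
\begin{equation}\label{eq:F}
|F(y)-F(y')|\le|b_k|\,\ell+4\rho.
\end{equation}
If $c'=\mu_i$ is a leaf, then $i\ge k$ because the pair is not aligned, so $|\Gamma_{c'}(t')-\Gamma(t')|\le\epsilon_k\ell$. If $c=\mu_i$ is a leaf, then either $i\ge j$ or $k\le i<j$, so $|\Gamma_c(t)-\Gamma(t)|\le\epsilon_k\ell+E(t-t')$. Thus $|\Gamma_c(t)-\Gamma_{c'}(t')|\ge\Delta-\rho$. By \eqref{eq:koch}, $\rho\le\frac3{100}\max\{\ell,\Delta\}$, and therefore
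\begin{equation}\label{eq:dist}
|y-y'|\ge\max\{\ell,\Delta\}-\rho\ge\tfrac12\max\{\ell,\Delta\}.
\end{equation}
These estimates show that $X$ is injective and that $F$ is well defined and $8$-Lipschitz; at $0$ this follows by continuity.

\smallskip
\textit{Step 2: points tending to $x$.} Fix $x=X(t_0,c_0)$, and let $y\to x$ in $N$ with the pair $\{x,y\}$ not aligned. By \eqref{eq:dist}, $\Delta\to0$ and $\ell\to0$. The smaller parameter $t'$ of the pair satisfies $t'\le t_0$ and $t'\to t_0$. Each $\ell_i$ is positive and left-continuous, so $k\to\infty$. By \eqref{eq:koch} and \eqref{eq:dist}, $\rho=o(|x-y|)$ and $\ell\le|x-y|+\rho$. Hence \eqref{eq:F} gives
\begin{equation}\label{eq:ratio}
|F(x)-F(y)|\le(|b_k|+o(1))\,|x-y|,\qquad\text{where }b_\infty=0.
\end{equation}
Moreover, each fixed $i\in I(c_0)$ eventually belongs to both compared sets. Indeed, the set attached to $x$ is truncated at $j$ only when $t'<t_0$, and then $j\to\infty$; and the two sets agree below $k$.

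\smallskip
\textit{Step 3: the three kinds of address.} Let $c_0=\mu_i$ be a leaf. If $i$ belongs to both compared sets, the pair is aligned. By Step 2, all points of $N$ close to $x$ are therefore aligned with $x$. For such a point $y=X(t,c_0)$ we have $F(x)-F(y)=t_0-t$, so the slope does not depend on $T$. It is positive because $X(\cdot,c_0)$ is affine on a left neighbourhood of $t_0$.

If $c_0$ is not a leaf, no pair $\{x,y\}$ is aligned. When $k<\infty$, write $\mu_k=\sigma m$. By the minimality of $k$ we have $\sigma\preceq c_0$. By Step 2, $\sigma$ eventually extends any given finite initial segment of $c_0$.

Let $c_0\in\mathcal S$. Then eventually $\sigma=c_0$, and $m\to\infty$, so eventually $b_k=-2^{-|c_0|-1}$. By \eqref{eq:ratio} the slope is at most $2^{-|c_0|-1}$. This value is attained along $y=X(t_0,c_0m)$ as $m\to\infty$.

Let $c_0\in\N^\N$. Then $|b_k|\le a_\sigma-1\to1+v_{c_0}$, which bounds the slope from above. For the reverse bound take $y=X(t_0,\sigma0)$ with $\sigma=c_0|l$ and $l\to\infty$. By the choice of the enumeration, $\mu_k=\sigma0$. By \eqref{eq:ell},
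\[
|x-y|=(1+o(1))\,\ell_k(t_0),\qquad F(x)-F(y)=(a_\sigma-1+o(1))\,\ell_k(t_0).
\]
So the slope equals $1+v_{c_0}$.\hfill$\Box$

\begin{theorem}[dual family]\label{thm:dual}
Let $n\ge3$. There exist $\hat x\in\R^n$ and functions $\hat f_T\in\mathcal F_n$, $T\in\mathcal T$, whose slopes form a Borel family, such that $\hat f_T(\hat x)=3$ if $T$ is well-founded and $\hat f_T(\hat x)=4$ otherwise.
\end{theorem}

\noindent\textbf{Proof.} View $N$ as a subset of $\R^n$ and take the McShane extension
\[
\hat f_T(x)=\min_{y\in N}\ \{F(y)+16\,|x-y|\}.
\]
It is Lipschitz and nonnegative, has compact sublevel sets and equals $F$ on $N$. Outside $N$ its slope is $16$, as one sees by moving towards a minimizer.

Let $x\in N$, and let $\varsigma\le8$ be the slope of $F$ at $x$ in $N$. Let $z\to x$, and let $y$ be a minimizer for $\hat f_T(z)$. From $16|z-y|\le8|x-y|+16|z-x|$ we get $|z-y|\le3|z-x|$, so $y\to x$. Hence
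\[
\hat f_T(x)-\hat f_T(z)\le(\varsigma+o(1))|x-y|-16|z-y|\le(\varsigma+o(1))|x-z|,
\]
and $|\nabla\hat f_T|(x)=\varsigma$. By Proposition~\ref{prop:N}, the origin is the only critical point, so $\hat f_T\in\mathcal F_n$.

Let $N_\infty=X((0,1]\times\N^\N)$. An injective Borel map between Polish spaces has Borel image and Borel inverse \cite[Section 15.A]{K}. So $N_\infty$ is Borel, and the address $c$ is a Borel function of $x\in N_\infty$. On $N_\infty$ the slope is $1+v_c$, which is Borel in $(T,x)$ by \eqref{eq:vBorel}. Outside $N_\infty$ it does not depend on $T$, and the slope of a continuous function is Borel. Finally, for $\hat x=X(1,\emptyset)$ we have $\hat f_T(\hat x)=a_\emptyset=3+v_\emptyset$.\hfill$\Box$

\bigskip

The two theorems show that both operations in Proposition~\ref{prop:formula} are needed.

\begin{corollary}\label{cor:formulas}
Let $x\in\R^n\setminus\{0\}$, and let $\Phi$ be a Borel cost on a Polish space $Y$.
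\begin{enumerate}
\item[(i)] If $n\ge2$, the identity $f(x)=\sup_{\gamma\in Y}\Phi(|\nabla f|,\gamma)$ fails for some $f\in\mathcal F_n$.
\item[(ii)] If $n\ge3$, the identity $f(x)=\inf_{\gamma\in Y}\Phi(|\nabla f|,\gamma)$ fails for some $f\in\mathcal F_n$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.} After rotating and dilating the two families, we may assume that $x=\bar x$ in (i) and $x=\hat x$ in (ii). If the identity held throughout $\mathcal F_n$, the set of well-founded trees would be the projection of the Borel set
\[
\{(T,\gamma):\Phi(|\nabla f_T|,\gamma)>\kappa\},\quad\text{respectively}\quad\{(T,\gamma):\Phi(|\nabla\hat f_T|,\gamma)<4\}.
\]
This contradicts \eqref{eq:WF}.\hfill$\Box$

\bigskip

Theorem~\ref{thm:main} also excludes numerical approximation. Consider real functionals on the set of slopes $\{|\nabla f_T|:T\in\mathcal T\}$. Call such a functional \emph{elementary} if it is continuous along pointwise convergent sequences, or if it is computed from finitely many values of the slope, at points that may be chosen adaptively. Let $\mathcal A$ be the smallest class that contains the elementary functionals and is closed under pointwise limits of sequences.

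\begin{corollary}\label{cor:schemes}
For every $A\in\mathcal A$ there is a tree $T$ with $\big|A(|\nabla f_T|)-f_T(\bar x)\big|\ge(1-\kappa)/2$.
\end{corollary}

\noindent\textbf{Proof.} Each value $|\nabla f_T|(x)$ depends on at most one coordinate of $T\in\{0,1\}^{\mathcal S}$. So elementary functionals are continuous functions of $T$, and all members of $\mathcal A$ are Borel functions of $T$. If the conclusion failed, the well-founded trees would form the Borel set $\{T:A(|\nabla f_T|)>(1+\kappa)/2\}$.\hfill$\Box$

\section{Sharpness of the results and illustrative examples}

We first check that the restriction on the dimension in Theorem~\ref{thm:main} is necessary.

\begin{example}
Let $f\in\mathcal F_1$. It is coercive and has no local minimum other than $0$, so it is monotone on each half-line. Since $|\nabla f|=|f'|$ almost everywhere, we have $f(x)=\big|\int_0^x|\nabla f|\big|$, which is a Borel cost.\qed
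\end{example}

The next example concerns the continuity assumption behind \eqref{eq:control}. It cannot be dropped even along one ray of a convex planar domain.

\begin{example}
In the planar construction, let $T$ consist of the initial segments of a single $b\in\N^\N$. Its sectors accumulate only on the ray $\Lambda$. The slope of the function $f$ of Proposition~\ref{prop:exact} is thus smooth on $H\setminus\Lambda$. It equals $1$ on $\Lambda\setminus\{0\}$ and lies in $[1-\epsilon,1+\epsilon]$ away from the origin. Nevertheless, by \eqref{eq:D1},
\[
f(\bar x)=\kappa<1=\inf\Big\{\int_\gamma|\nabla f|\ :\ \gamma\text{ joins }\bar x\text{ to }0\Big\}.
\]
So the discrete paths in the proof of Theorem~\ref{thm:DS} cannot be replaced by curves, even approximately.\qed
\end{example}

The last example shows that the obstruction is present in a single function. It contrasts with the theorem of Dougherty and Kechris \cite{DK}: if a derivative is the pointwise limit of a computable sequence of continuous functions, then its primitive is hyperarithmetic.

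\begin{example}
Take computable smooth functions in Lemma~\ref{lem:key}, a rational $\eta$ and a computable family of rationals $\delta_\sigma$. By a theorem of Kleene (see \cite{S}), there is a computable tree $T$ that has a branch but no hyperarithmetic branch. The slope of $f_T$ is the pointwise limit of a computable sequence of continuous functions: multiply the $l$-th partial sum in Theorem~\ref{thm:main}(ii) by $\min\{1,l|x|\}$.

Let $f$ be the corresponding function on $H$, and let $x_\sigma$ be the unit vector of angle $\theta_\sigma$. If $\theta_\sigma\ge\theta^*$, then $f(x_\sigma)=g(x_\sigma)=\sin\theta_\sigma$. If $\theta_\sigma<\theta^*$, the calibration $u$ gives
\[
f(x_\sigma)\ge\min_{\rho\ge0}\{\rho\sin\theta^*+|1-\rho|\}=\sin\theta^*>\sin\theta_\sigma.
\]
So if $\sigma\preceq b^*$, the next term of $b^*$ is the least $m$ with $f(x_{\sigma m})=\sin\theta_{\sigma m}$. The branch $b^*$ is therefore arithmetic in $f_T$, and $f_T$ is not hyperarithmetic.\qed
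\end{example}

\bigskip

\noindent\textit{Final conclusion}. The slope and the critical values determine a continuous coercive function with finite slope, and a sup--inf formula recovers it. In dimension two and higher, no Borel procedure does so, even when the slope is almost constant and smooth outside a closed null set. In dimension three and higher, the function is neither the value of a minimization problem nor that of a maximization problem with a Borel cost. One question is left open. The slopes in Theorem~\ref{thm:dual} take arbitrarily small positive values, unlike those in Theorem~\ref{thm:main}. We do not know whether a formula with a single infimum, over objects more general than curves, holds for slopes that stay between two positive constants outside the critical set.

\end{document}
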